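\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cb}{\bar{c}}

\begin{document}
\title{Euler's Threshold for Lottery Markets on Large Tree-Like Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the free market with lotteries of Chen and Li, each relay chooses how much of a prize to withhold from the players she informs. Full propagation is an equilibrium on complete trees with at least three children per node, but not on sparse random networks. We ask how far the information travels in an \emph{arbitrary} sequential equilibrium. We consider large, locally tree-like networks with unequal stakes, integer offers and bounded minimum charges. The sender contacts each player independently with probability $\rho\ge S^{-1/5}$, where $S$ is the total stake.

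Suppose the non-backtracking growth rate exceeds $\ee=2.718\ldots$, even after a small fraction of the players is deleted. Then every equilibrium multiplies the sender's reach by a factor exponential in the prize, until a constant fraction is reached. On $G(n,b/n)$ with $b>\ee$, bounded stakes and $\rho\ge n^{-\kappa}$ for a small $\kappa>0$, a prize of order $\log(1/\rho)$ informs almost all of the giant component in every equilibrium. If minimum charges may differ, the constant $\ee$ is sharp: for every smaller growth rate there are networks on which, for small $\rho$, every equilibrium multiplies the reach only polynomially. For identical charges we place the threshold between $2$ and $\ee$.

\keywords{Information propagation \and Sequential equilibrium \and Free market design \and Random networks.}
\end{abstract}

\section{Introduction}

A sender who wants a message to spread must often pay the people who relay it. Chen and Li \cite{CL} proposed leaving these payments to a market. The sender attaches a prize $H$ to the message, and a lottery among the informed players selects a winner. Each relay decides how much of the prize to keep if the winner is someone she recruited, subject to a minimum charge. The budget is respected, nobody pays, and a fake identity is only a way of charging more. The question is whether the message spreads. Chen and Li showed that on complete $d$-ary trees with $d\ge3$, \emph{full propagation}, in which everyone charges the minimum, is an equilibrium. They asked what happens on arbitrary or random networks and with non-uniform lotteries.

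A toy calculation shows the difficulty. Take the minimum charge as the unit of money, and suppose that leaving $y$ to a friend recruits $T(y)$ lottery tickets. A player who holds $x$ then maximizes $(x-y)T(y)$. If $T$ more than doubles with every unit, she leaves $x-1$. But this must hold on every link, and in an irregular network it does not. A player whose friend is a leaf leaves her nothing. Such markups flatten the demand faced by the players upstream, who may respond with markups of their own.

How far can this go? Suppose the demand has flattened to $T(y)=y^\gamma$. A player then leaves $\gamma x/(\gamma+1)$ to each friend, and with $b$ friends she recruits
\[
b\,(1+1/\gamma)^{-\gamma}\cdot T(x)
\]
tickets. If $b<\ee$, this is less than $T(x)$ for large $\gamma$, so a polynomial demand can perpetuate itself. If $b>\ee$, it exceeds $T(x)$ for every $\gamma$. We turn this calculation into a theorem about networks in which every link has its own demand, relays compete for the same players, and strategies are mixed.

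The question matters for peer-to-peer systems such as Bitcoin \cite{BDOZ}. Their nodes have unequal degrees and unequal chances of winning, and the designer cannot choose which equilibrium is played. Our message is that, in large tree-like markets,
\begin{quote}
\emph{full propagation need not be an equilibrium, yet every equilibrium spreads the message exponentially once the network grows faster than $\ee$.}
\end{quote}

\subsection{Our Contribution}

We extend the model of \cite{CL} by allowing unequal stakes, unreliable links, and private minimum charges in $\{1,\dots,\cb\}$. Offers are integers. The sender contacts a random $\rho$ fraction of the players. We make two restrictions, defined in Section~\ref{sec:model}. The market is \emph{large}, which in particular means $\rho\ge S^{-1/5}$ for total stake $S$. The relevant players are \emph{tame}: their neighbourhoods of radius $3H$ are small trees. So we do not cover a sender with only a few contacts, or networks with many short cycles.

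Growth is measured by the spectral radius of the non-backtracking matrix. For bounded degrees and reliable links, an \emph{average} degree above $1+\ee$ is enough.

\medskip\noindent\textbf{Main Result 1.} (Theorem~\ref{thm:main}) \emph{Let a large market contain a set $K$ of tame players, each of stake at least 1, whose growth rate stays at least $b>\ee$ after any small fraction of them is deleted. Then in every sequential equilibrium the expected informed stake is $\Omega(|K|\min\{1,\rho r^H\})$ for a constant $r>1$. If $\cb=1$ and $b>4$, one can take $r=b-2$.}\medskip

No growth is required of any individual player, and further players may be attached to $K$. Next we pass from a constant fraction to almost everyone.

\medskip\noindent\textbf{Main Result 2.} (Theorem~\ref{thm:all}, Corollary~\ref{cor:er}) \emph{Let $b>\ee$ and $\varepsilon>0$. With high probability the following holds on $G(n,b/n)$, with reliable links and any stakes between 1 and a constant. If $\log_r(1/\rho)+C_\varepsilon\le H\le\kappa\ln n$, where $\kappa>0$ is a constant, then every sequential equilibrium informs all but $\varepsilon n$ players of the giant component in expectation.}\medskip

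Even obedient players need $H\ge\log_b(1/\rho)-O(1)$. So for $b>4$ and $\cb=1$, strategic pricing raises the leading term of the prize by a factor of at most $\ln b/\ln(b-2)$. Theorem~\ref{thm:all} also covers bounded-degree expanders of large girth and average degree above $1+\ee$.

\medskip\noindent\textbf{Main Result 3.} (Theorem~\ref{thm:sharp}) \emph{For every $b\in(1,\ee)$ there are markets, with unreliable links and bounded private charges, that satisfy all other hypotheses of Main Result 1 and in which, for small $\rho$, every sequential equilibrium informs an expected stake of only $\rho|K|H^{O(1)}$. For $b<2$ the charges can be identical.}\medskip

The proof of Main Result 1 does not compute an equilibrium. It averages the relays' revenues against a Perron vector. The average satisfies a delay inequality that forces exponential growth, however the individual players break ties or randomize.

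\subsection{Related Works}

The closest work besides \cite{CL} is on query incentive networks. Kleinberg and Raghavan \cite{KR} studied the same kind of contract on a homogeneous branching process with identical costs. They found that the required reward is logarithmic for branching factor $b>2$ and polynomial for $b<2$. Arcaute et al.\ \cite{Arc} extended this to general Galton--Watson trees. In both models all players face the same demand, and no two relays compete for a player. Our results show that the threshold becomes $\ee$ when a guarantee must hold over heterogeneous networks and charges. Khoury et al.\ \cite{Kh} added competition, analysed lines, trees and rings, and left general networks open. We know of no earlier guarantee for all equilibria of such a market on sparse random graphs.

A second line of work changes the contract. Split contracts \cite{Ceb} and direct referral mechanisms \cite{CWYZ} are efficient on branching processes for every $b>1$. Babaioff et al.\ \cite{BDOZ} designed Sybil-proof rewards for forests of $d$-ary trees and asked about random graphs and unequal processing power. Other centralized schemes appear in \cite{Ersoy,Zheng}. Pricing and bargaining by intermediaries are studied in \cite{CGG,Manea}, and successive markups go back to Spengler \cite{Sp}.

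We borrow several tools. Silencing a player to decouple her branches is the cavity method \cite{MM}. Lemma~\ref{lem:delay} is in the spirit of Myshkis's $1/\ee$ criterion for delay equations; see \cite{GL}. Lemma~\ref{lem:test} is a known consequence of the Ihara--Bass formula; see \cite{SKZ} for its quadratic form and \cite{AHL} for the bound by average degree.

\section{Game Theoretic Model and Preliminaries}\label{sec:model}

The players are the vertices of a finite simple graph $G$. Player $u$ has a \emph{stake} $w_u\ge0$, and $S=\sum_uw_u$. A \emph{link} is an ordered pair $(u,z)$ of neighbours. It works with probability $p_{uz}>0$, independently and unobserved, and it is \emph{reliable} if $p_{uz}=1$. It also has a \emph{minimum charge} $c_{uz}\in\{1,\dots,\cb\}$. The charges on $u$'s links are drawn independently of everything else, and only $u$ sees them. The graph, the stakes and all distributions are common knowledge. In \cite{CL} stakes are equal, links are reliable and $\cb=1$.

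Each player is independently a \emph{seed} with probability $\rho\in(0,1)$. Seeds receive the integer reward $H$. Play proceeds in rounds $x=H,H-1,\dots,0$. In round $x$, every uninformed player who holds an offer of $x$ becomes informed with reward $x$. She \emph{claims} the neighbour who made the offer, breaking ties by a fixed order. On each of her links $(u,z)$ she then makes an offer $y\in\{0,\dots,x-c_{uz}\}$, or no offer, written $\bot$. She observes her reward, her charges and whom she claims. We write $x_u$ for the reward of $u$, with $x_u=-1$ if $u$ is never informed.

Following the claims leads from each informed player to a seed. A player is \emph{recruited} by each offer on this chain. Let $W$ be the total informed stake. An informed player $z$ wins with probability $w_z/W$, and there is no winner if $W=0$. The winner receives her reward. Everyone else on her chain receives the difference between her own reward and the offer she passed on.

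An \emph{equilibrium} is a sequential equilibrium $\sigma$ in behavioural strategies; one exists since the game is finite \cite{KW}. Each player moves at most once. Thus $\sigma$ is a limit of completely mixed profiles, and at each information set it uses only actions that maximize the limit of the conditional expected utilities.

\begin{definition}
Let $\Lambda=S^{1/5}$. The market is \emph{large} if $\max_uw_u\le\Lambda$, $\rho\ge1/\Lambda$, $H\le\sqrt\Lambda$, and $S$ exceeds an absolute constant $S_0$. A player $u$ is \emph{tame} if $\Ball(u,3H)$ induces a tree with at most $\Lambda$ players and total stake at most $\Lambda$.
\end{definition}

We put $\eta=9\Lambda^{-3/2}$ and take $S_0$ so large that $\eta\Lambda\le1/2$.

For a set $K$ of players, let $\mathbf B_K$ be the matrix indexed by the links inside $K$ whose entry at $((v,u),(u,z))$ is $p_{vu}$ if $z\ne v$. All other entries are 0. The \emph{growth rate} $\lambda(K)$ is its spectral radius.

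\begin{definition}
A nonempty set $K$ is \emph{$(b,\alpha)$-growing} if $\lambda(K')\ge b$ for every $K'\subseteq K$ with $|K'|\ge(1-\alpha)|K|$.
\end{definition}

The following test is proved in the appendix. For $\beta>1$ and $f:K\to\mathbb R$, let
\[
Q_K(f)=(\beta^2-1)\sum_{u\in K}f_u^2+\sum_{uv\in E(G[K])}\bigl(f_u^2+f_v^2-2\beta f_uf_v\bigr).
\]

\begin{lemma}\label{lem:test}
Suppose all links inside $K$ work with probability $p$. If $Q_K(f)<0$ for some $f$, then $\lambda(K)\ge p\beta$. In particular, if $G[K]$ has average degree $d$ and maximum degree $\Delta$, and $d-2\alpha\Delta>2$, then $K$ is $(p(d-1-2\alpha\Delta),\alpha)$-growing.
\end{lemma}

\section{Main Results}\label{sec:main}

Fix a large market and an equilibrium $\sigma$. Let $h=\cb-1$, and write $\nabla F(x)=F(x)-F(x-1)$.

\subsection{Technical Lemmas}

Assign to each player her own random variables: whether she is a seed, her charges, the states of her outgoing links, and the coins of her strategy. By induction on the rounds, a player's reward and chain are determined by the variables within distance $H$ of her. We call this \emph{locality}.

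Call $u$ \emph{silent} if she neither accepts nor makes offers; offers sent to her are only recorded. The \emph{demand} $T_{uz}(y)$ is the expected stake recruited by an offer $y$ on $(u,z)$, when $u$ is otherwise silent and the others follow $\sigma$. Put $T_{uz}(\bot)=0$ and
\[
U_{uz}(x)=\max_{0\le y\le H-\cb}(x-y)^+\,T_{uz}(y)\qquad(x\le H-h).
\]
This function is convex and nondecreasing, and it vanishes for $x\le0$.

Let $u$ be tame. The \emph{branch} of a neighbour $z$ is the component of $z$ in $\Ball(u,2H)\setminus\{u\}$. When the behaviour of $u$ is fixed, what happens in a branch within distance $H$ of $u$ depends only on the variables of that branch.

Consider an information set at which $u$ has reward $x$ and claims $v$. For $z\ne v$, let $\cA_z$ be the event that, with $u$ silent, $z$ delivers no offer that $u$ prefers to the offer $x$ from $v$. Let $a_z=\Pr[\cA_z]$. It is positive, because the branch may contain no seed. If $u$ is a seed, put $a_z=1$ for all $z$.

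\begin{lemma}\label{lem:br}
At this information set, an offer $y$ on $(u,z)$, $z\neq v$, recruits expected stake $T_{uz}(y)/a_z$. Every $y$ that $\sigma$ uses there satisfies
\begin{equation}\label{eq:br}
(x-y)T_{uz}(y)\ge(x-y')T_{uz}(y')-\eta a_z\quad\text{for all feasible }y',
\end{equation}
where the left side is 0 if $y=\bot$. Consequently:
\begin{enumerate}
\item[(i)] $T_{uz}(y)\ge\nabla U_{uz}(x-h)-\eta a_z$;
\item[(ii)] $T_{uz}(y)\ge(1-1/M)T_{uz}(y')-\eta a_z$ if $M\ge2$ and $0\le y'\le\min\{x/M,x-\cb\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work first under one of the completely mixed profiles that converge to $\sigma$. Until $u$ is informed, play is the same as if she were silent. So the information set is the intersection of an event about $u$'s own variables, an event in the branch of $v$, and the events $\cA_z$. These are independent. If $\cA_z$ fails, then $z$ has a reward above $x$ and $u$ recruits nothing through her. The conditional expected stake recruited on $(u,z)$ is therefore $T_{uz}(y)/a_z$, whatever the other offers are. Nothing is recruited on $(u,v)$.

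The utility of $u$ is the expectation of $R/W$. Here $R$ is $xw_u$ plus the sum, over her links, of the fee times the stake recruited. Write $W=W_0+W_1$, where $W_0\le\Lambda$ is the informed stake in $\Ball(u,3H)$. Then $R\le HW_0$. By locality, $W_1$ is unaffected by $u$'s action and is independent of $R$ and of the information set.

Let $m=\rho S/4\ge\Lambda^4/4$. The seeds outside the ball have expected stake at least $2m$, and each has stake at most $\Lambda$. Chernoff's bound gives $\Pr[W_1<m]\le\exp(-\Lambda^3/16)$. When $W_1\ge m$,
\[
0\le\frac R{W_1}-\frac RW\le\frac{H\Lambda^2}{m}\cdot\frac1{W_1}.
\]
Put $\theta=\E[\mathbf 1\{W_1\ge m\}/W_1]\in[1/(2S),1/m]$. For each action, the conditional expectations then satisfy
\[
\bigl|\theta^{-1}\E[R/W]-\E[R]\bigr|\le H\Lambda^2/m+2HS\exp(-\Lambda^3/16)\le\eta/2,
\]
if $S_0$ is large. Compare an action used by $\sigma$ with the action that changes only the offer to $z$, and pass to the limit. This gives \eqref{eq:br}. Part (ii) follows on dividing by $x$.

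For (i), we may assume $x'=x-h\ge1$. Drop the subscripts and let $y'<x'$ attain $U(x')$. This offer is feasible, and $T(y')\ge\nabla U(x')$ because $U(x'-1)\ge(x'-1-y')T(y')$. Hence
\[
(x-y')T(y')\ge U(x')+h\nabla U(x'),\qquad (x-y)T(y)\le U(x'-1)+\cb\,T(y).
\]
Substituting in \eqref{eq:br} gives $\cb\,T(y)\ge\cb\,\nabla U(x')-\eta a_z$. \qed
\end{proof}

Part (i) bounds the \emph{stake} that a player recruits by the slope of her optimal \emph{revenue}. The next lemma passes this stake one link upstream.

\begin{lemma}\label{lem:rec}
Let $u$ be tame, and let $x$ be an offer that her neighbour $v$ can make with positive probability under some profile. Let $Y_z$ be $u$'s random offer to $z$ after accepting it, and let $q=(1-\rho)\prod_{z\ne v}a_z$. Then
\begin{equation}\label{eq:rec}
T_{vu}(x)=p_{vu}\,q\Bigl(w_u+\sum_{z\ne v}\frac{\E\,T_{uz}(Y_z)}{a_z}\Bigr).
\end{equation}
If $w_u\ge1$ and $0\le x\le H-\cb$, then
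\begin{equation}\label{eq:rec2}
T_{vu}(x)\ge p_{vu}\Pr[x_u<x]\Bigl(\frac12+\sum_{z\ne v}\nabla U_{uz}(x-h)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The offer is accepted exactly when the link works, $u$ is not a seed, and every $\cA_z$ holds. Independence of the branches gives \eqref{eq:rec}. Any offer $x\le H-\cb$ is possible, since $v$ may be a seed. If $u$ is a seed or some $\cA_z$ fails, then $x_u\ge x$ in actual play. Thus $q\ge\Pr[x_u<x]$. Now apply Lemma~\ref{lem:br}(i), with $a_z\le1$ and $w_u-\eta\Lambda\ge1/2$. \qed
\end{proof}

The constant $\ee$ enters through the following lemma. For $b>\ee$ define
\[
r(b,\cb)=\begin{cases}b-\dfrac b{b-2}&\text{if }\cb=1\text{ and }b>4,\\[2mm]
\exp\Bigl(\dfrac{1-\ee/b}{2\cb+2}\Bigr)&\text{otherwise.}\end{cases}
\]
This exceeds 1 and is left-continuous in $b$. In the first case it exceeds $b-2$.

\begin{lemma}\label{lem:delay}
Let $b>\ee$. Let $F:\{0,\dots,m\}\to[0,\infty)$ be convex, with $F(0)=0$ and $F(x_0)>0$. Suppose that
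\begin{equation}\label{eq:delay}
F(x+h+t)\ge b\,t\,\nabla F(x)
\end{equation}
for all integers $x\ge x_0$ and $t\ge1$ with $x+h+t\le m$. Then $F(m)\ge F(x_0)\,r(b,\cb)^{m-Cx_0}$, where $C$ depends only on $b$ and $\cb$.
\end{lemma}

\begin{proof}
The function $F$ is nondecreasing. For $x\ge x_0$ let $P(x)=F(x)/\nabla F(x)$, which lies in $[1,x]$ by convexity. Put $\xi=\ee/b<1$ and $P^*=2(h+2)/(1-\xi)$.

Starting at $x_0$, we move to the right as follows. At $x$, let $t=\lceil\xi P(x)\rceil$ and $\ell=t+h$, and stop if $x+\ell>m$. Otherwise \eqref{eq:delay} gives $F(x+\ell)\ge\ee F(x)$. Move to the first $x'\in(x,x+\ell]$ with
\[
\ln F(x')-\ln F(x)\ge(x'-x)/\ell.
\]
By minimality $F(x')\ge\ee^{1/\ell}F(x'-1)$, so
\[
P(x')\le(1-\ee^{-1/\ell})^{-1}\le\ell+1\le\xi P(x)+\tfrac{1-\xi}2P^*.
\]
While $P>P^*$, each move has length at most $P$ and multiplies $P$ by at most $(1+\xi)/2$. These moves have total length at most $2x_0/(1-\xi)$. Once $P\le P^*$, both $P$ and $\ell$ stay at most $P^*$, and $\ln F$ gains at least $1/P^*$ per unit moved. We stop within $\max\{x_0,P^*\}$ of $m$. This proves the bound with base $\ee^{1/P^*}$.

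Now let $h=0$ and $b>4$. Put $D(x)=F(x)/F(x-1)=(1-1/P(x))^{-1}$, possibly infinite. Suppose $P=P(x)>2$, and take $t=\lfloor P\rfloor$. The function $s\mapsto ts(1-s)^t$ decreases on $[1/(t+1),1/t]$, so
\[
(t/P)(1-1/P)^t\ge(1-1/t)^t\ge1/4.
\]
If $x+t\le m$, then \eqref{eq:delay} gives $F(x+t)/F(x)\ge(b/4)D(x)^t$. Since $1/P\le\ln D(x)\le2/P$, some $x'\in(x,x+t]$ has
\[
\ln D(x')\ge\ln D(x)+\frac{\ln(b/4)}t\ge\Bigl(1+\frac{\ln(b/4)}2\Bigr)\ln D(x).
\]
This move has length at most $2/\ln D(x)$, and $\ln D(x_0)\ge1/x_0$. Summing a geometric series, either $m=O(x_0)$ and there is nothing to prove, or we reach a point $x=O(x_0)$ with $D(x)\ge2$. From there, $t=1$ in \eqref{eq:delay} gives $D(x+1)\ge b(1-1/D(x))$. So $D$ stays at least 2, and its next values are at least $b/2$, then $b-2$, and from then on $b-b/(b-2)$. \qed
\end{proof}

\subsection{Exponential Propagation}

We prove a statement with an extra parameter $L$, which Section~\ref{sec:random} needs.

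\begin{lemma}\label{lem:dich}
Let $b>\ee$, $\alpha\in(0,1)$ and $1<r<r(b,\cb)$, and let every link work with probability at least $p_0$. There are $\delta,C>0$, depending only on $b,\alpha,r,\cb,p_0$, with the following property. Let $K$ be a $(b,\alpha)$-growing set of tame players of stake at least 1 in a large market. In every equilibrium, and for every integer $L\ge0$,
\[
\E\,|\{u\in K:x_u\ge L\}|\ge\delta|K|\qquad\text{or}\qquad\E W\ge\rho|K|\,r^{H-C(L+1)}.
\]
\end{lemma}

\begin{proof}
The seeds alone give $\E W\ge\rho|K|$, so we may assume $m=H-h\ge L+1$. Choose $b'\in(\ee,b)$ with $r'=r(b',\cb)>r$. Put $\delta_0=1-b'/b$ and $\delta=\alpha\delta_0/2$. Suppose the first alternative fails. Then at most $\alpha|K|/2$ players of $K$ have $\Pr[x_u\ge L]>\delta_0$.

Different seeds recruit disjoint sets. Lemma~\ref{lem:br}(i) at the seeds, with $w_u\ge\eta\Lambda$, gives
\[
\E W\ge\rho\sum_{u\in K}\sum_z\nabla U_{uz}(m).
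\]
So at most $\alpha|K|/2$ players of $K$ have $\sum_z\nabla U_{uz}(m)>2\,\E W/(\alpha\rho|K|)$. Delete both exceptional sets, and call what remains $K'$. Then $\lambda(K')\ge b$.

By the Perron--Frobenius theorem there is a probability vector $\pi$ on the links inside $K'$ with $\pi\mathbf B_{K'}=\lambda(K')\pi$. Define
\[
F(x)=\sum_{(u,z)}\pi_{uz}U_{uz}(x).
\]
This function is convex and $F(0)=0$. By convexity and the choice of $K'$,
\begin{equation}\label{eq:upper}
F(m)\le H\,\nabla F(m)\le\frac{2H\,\E W}{\alpha\rho|K|}.
\end{equation}

For $L\le y<m$, every $u\in K'$ has $\Pr[x_u<y]\ge1-\delta_0$. Average \eqref{eq:rec2} against $\pi$, discarding the links that leave $K'$. We obtain
\[
\sum_{(v,u)}\pi_{vu}T_{vu}(y)\ge\frac{(1-\delta_0)p_0}2+b'\,\nabla F(y-h).
\]
Since $U_{vu}(y+t)\ge tT_{vu}(y)$, it follows that $F(L+1)\ge(1-\delta_0)p_0/2$, and that $F$ satisfies \eqref{eq:delay} with $b'$ in place of $b$ and $x_0=L+1$. Lemma~\ref{lem:delay} and \eqref{eq:upper} give
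\[
\E W\ge\rho|K|\cdot\frac{\alpha(1-\delta_0)p_0}{4H}\,(r')^{H-h-C'(L+1)}
\]
for a constant $C'$. As $(r'/r)^H/H$ is bounded away from 0, the second alternative holds for a suitable $C$. \qed
\end{proof}

Taking $L=0$ gives our first theorem.

\begin{theorem}\label{thm:main}
Let $K$ be a $(b,\alpha)$-growing set of tame players of stake at least 1 in a large market, where $b>\ee$, and let $1<r<r(b,\cb)$. Then every equilibrium satisfies
\[
\E W\ge c\,|K|\min\{1,\rho r^H\}.
\]
Here $c>0$ depends only on $b,\alpha,r,\cb$ and a lower bound on the probabilities $p_{uz}$. If $\cb=1$ and $b>4$, one may take $r=b-2$.
\end{theorem}

\section{Expanders and Random Networks}\label{sec:random}

We now show that almost everyone is informed. Let $G_n$ be a graph on $n$ vertices with a component $\Gamma_n$ of size at least $\zeta n$, where $\zeta>0$ is fixed. Call the sequence \emph{well connected} if the following two conditions hold.
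\begin{enumerate}
\item[(W1)] For every $\varepsilon>0$ there is $k$ such that, for large $n$, every set of at least $\varepsilon n$ players of $\Gamma_n$ has all but $\varepsilon n$ players of $\Gamma_n$ within distance $k$.
\item[(W2)] For every $k$ and $\varepsilon>0$ there is $D$ such that, for large $n$, at most $\varepsilon n$ players $u$ have $|\Ball(u,k)|>D$.
\end{enumerate}

\begin{theorem}\label{thm:all}
Fix $b>\ee$, $\alpha$, $\cb$, $\bar w$ and $1<r<r(b,\cb)$. Let $(G_n)$ be well connected, with reliable links and stakes in $[1,\bar w]$, and let $\Gamma_n$ be $(b,\alpha)$-growing. For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds. Suppose the markets with parameters $\rho_n,H_n$ are large, all but $o(n)$ players are tame, and
\[
H_n\ge\log_r(1/\rho_n)+C_\varepsilon.
\]
Then for large $n$, every equilibrium leaves at most $\varepsilon n$ players of $\Gamma_n$ uninformed in expectation.
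\end{theorem}

\begin{proof}
We prove the bound $7\bar w\varepsilon n$ for $\varepsilon<1$, which suffices. The idea is that a player with a high reward can cheaply capture all nearby players with low rewards. In equilibrium she must already recruit about that much stake, and different players recruit disjoint sets.

\paragraph{Step 1: many players have a high reward.}
Let $K$ be the set of tame players of $\Gamma_n$. For large $n$ it is $(b,\alpha/2)$-growing and $|K|\ge\zeta n/2$. Let $\delta$ be given by Lemma~\ref{lem:dich}; it does not depend on $L$. Choose $k$ from (W1) for $\min\{\varepsilon,\delta\zeta/4\}$, and then $D$ from (W2) for $2k$ and $\varepsilon$. Put
\[
M=\lceil(k+2)/\varepsilon\rceil,\quad J=\lceil D/\varepsilon\rceil,\quad A_i=\cb\,M^{(k+1)i},\quad L=A_J.
\]
Take $C_\varepsilon\ge L$ so large that the second alternative of Lemma~\ref{lem:dich} contradicts $W\le\bar wn$. Then the number of $u\in K$ with $x_u\ge L$ has mean at least $\delta\zeta n/2$. By locality its variance is at most $n\Lambda=o(n^2)$. So with probability $1-o(1)$, all but $\varepsilon n$ players of $\Gamma_n$ lie within distance $k$ of a player with reward at least $L$.

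\paragraph{Step 2: a gap in the rewards.}
A ball of at most $D$ players contains rewards from at most $D$ of the $J$ intervals $[A_i,A_{i+1})$. Hence for some $i<J$, the expected number of players within distance $k$ of a reward in $[A_i,A_{i+1})$ is at most $2\varepsilon n$. Put $A=A_i$. Call $u$ \emph{poor} if $x_u<A$ and \emph{rich} if $x_u\ge M^{k+1}A$. Uninformed players are poor.

At most $\varepsilon n+o(n)$ players lie within distance $k$ of a player who is not tame. Indeed, if such a player has $|\Ball(\cdot,2k)|\le D$, then she lies in the $k$-ball of a non-tame player and that ball has size at most $D$.

Let $X$ be the set of poor players of $\Gamma_n$ who can be reached from a tame rich player by a path of at most $k$ tame poor players. Considering a shortest path to the nearest rich player, we see that at most $5\varepsilon n$ poor players of $\Gamma_n$ lie outside $X$ in expectation.

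\paragraph{Step 3: a high offer captures the poor.}
For a link $(v,u)$, let $Z_j(v,u)$ be the stake of the players reached by non-backtracking paths $v,u_0,\dots,u_i$ with $u_0=u$ and $i\le j$, in which $u_0,\dots,u_i$ are tame and poor. Let $P_j(v,u)$ be its expectation when $v$ is silent. We claim that
\begin{equation}\label{eq:poor}
T_{vu}(M^jA)\ge(1-1/M)^{j+1}P_j(v,u)\qquad(0\le j\le k).
\end{equation}
We may assume $u$ is tame. Take $q$ and $a_z$ for the offer $M^jA$ from $v$. If $u$ is poor, then she is not a seed and every $\cA_z$ holds. This and \eqref{eq:rec} settle $j=0$.

Let $j\ge1$. The offers of a poor player do not affect who is poor, so we may treat $u$ as silent. Independence of her branches gives
\[
P_j(v,u)\le qw_u+\sum_{z\ne v}\frac q{a_z}P_{j-1}(u,z).
\]
On the other hand, \eqref{eq:rec} and Lemma~\ref{lem:br}(ii) give
\[
T_{vu}(M^jA)\ge q(w_u-\eta\Lambda)+(1-1/M)\sum_{z\ne v}\frac q{a_z}T_{uz}(M^{j-1}A).
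\]
For large $n$ we have $\eta\Lambda\le1/M$, and \eqref{eq:poor} follows by induction.

\paragraph{Step 4: counting.}
Let $v\in\Gamma_n$ be tame, and let $u$ be a neighbour. Condition on an information set at which $v$ is rich, and on her offer $y$ to $u$. If she claims $u$, or if $y\ge A$, then $u$ is not poor and $Z_k(v,u)=0$.

Otherwise $y<A$ or $y=\bot$, and we call the link \emph{steep}. The poor players in the branch of $u$ are then the same as with $v$ silent. So $Z_k(v,u)$ has conditional expectation at most $P_k(v,u)/a_u$. By Lemma~\ref{lem:br}(ii) and \eqref{eq:poor}, the link recruits a conditional expected stake of
\[
\frac{T_{vu}(y)}{a_u}\ge(1-1/M)^{k+2}\frac{P_k(v,u)}{a_u}-\eta\ge(1-\varepsilon)\frac{P_k(v,u)}{a_u}-\eta.
\]
A chain contains at most one steep link, and everyone recruited by a steep link is informed and poor. Each player of $X$ is counted in $Z_k(v,u)$ for some steep link. Summing over at most $n\Lambda$ links, and writing $w(\cdot)$ for stake,
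\[
\E\,w(\text{informed poor players of }\Gamma_n)\ge(1-\varepsilon)\,\E\,w(X)-\eta\Lambda n.
\]
By Step 2, the right side is at least $\E\,w(\text{poor players of }\Gamma_n)-6\bar w\varepsilon n-o(n)$. So the expected uninformed stake in $\Gamma_n$ is at most $7\bar w\varepsilon n$ for large $n$. \qed
\end{proof}

Bounded-degree expanders satisfy (W1) and (W2). If their girth tends to infinity and their average degree is at least a constant $d>1+\ee$, then Lemma~\ref{lem:test} supplies the growth condition, and Theorem~\ref{thm:all} applies for fixed $\rho$ and $H$. For Erd\H{o}s--R\'enyi graphs, mean degree above $\ee$ suffices. The hypotheses are checked in the appendix.

\begin{corollary}\label{cor:er}
Fix $b>\ee$, $\cb$, $\bar w$, $1<r<r(b,\cb)$ and $\varepsilon>0$. There are $C_\varepsilon,\kappa>0$ such that, with probability $1-o(1)$, the graph $G(n,b/n)$ with reliable links has the following property. For all stakes in $[1,\bar w]$ and all $\rho,H$ with
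\[
\log_r(1/\rho)+C_\varepsilon\le H\le\kappa\ln n,
\]
every equilibrium informs all but $\varepsilon n$ players of the giant component in expectation.
\end{corollary}

\paragraph{Remark.}
With $\cb=1$ and $H\ge2$, full propagation is not even a Nash equilibrium on these graphs. A seed adjacent to a leaf gains by offering her 0, which does not change who is informed. Also, any strategies inform at most the players within distance $H$ of a seed. Averaged over the graph, these number at most $\rho n(1+b+\dots+b^H)$. So $H\ge\log_b(1/\rho)-O(1)$ is necessary to reach a constant fraction.

\section{Networks with Growth Below $\ee$}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
For every $b\in(1,\ee)$ there are constants $\cb,\alpha,p_0,C$ with the following property. For every $H\ge2$ and every sufficiently small $\rho$, there are large markets with arbitrarily many players in which:
\begin{enumerate}
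\item all players are tame, and every link works with probability at least $p_0$;
\item a set $K$ of players of stake 1 is $(b,\alpha)$-growing, and $S\le H^C|K|$;
\item every equilibrium has $\E W\le H^C\rho|K|$.
\end{enumerate}
If $b<2$, one may take $\cb=1$.
\end{theorem}

The construction realizes the polynomial demand from the introduction. It rests on the following lemma, proved in the appendix.

\begin{lemma}\label{lem:tau}
Let $1<b_0<\ee$. There are integers $\gamma,\cb\ge1$ and an increasing function $\tau$ on the nonnegative integers, with $\tau(0)=1$ and $\tau(y)\le(y+1)^\gamma$, such that:
\begin{enumerate}
\item[(a)] for $1\le c\le x$, the revenue $(x-y)\tau(y)$ has a unique maximizer $s_c(x)$ over $0\le y\le x-c$;
\item[(b)] $g(x)=\tau(x)-\frac{b_0}{\cb}\sum_{c=1}^{\min\{x,\cb\}}\tau(s_c(x))$ is nondecreasing.
\end{enumerate}
If $b_0<2$, one may take $\cb=1$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:sharp}]
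Choose $b_0\in(b,\ee)$, with $b_0<2$ if $b<2$. Let $K$ span a 4-regular graph of girth above $6H+1$; arbitrarily large ones exist \cite{ES}. Its players have stake 1. Its links work with probability $p=b_0/3$ and have charges uniform on $\{1,\dots,\cb\}$. By Lemma~\ref{lem:test}, $K$ is $(b,\alpha)$-growing for small $\alpha$.

To every $u\in K$ and for every $j=1,\dots,H$, attach a path of $j$ new players. Its links are reliable and have charge 1. Its last player has stake $g(j)-g(j-1)\ge0$, and the others have stake 0. Thus $S=g(H)|K|\le\tau(H)|K|$. For fixed $H$ and $\rho$, the market is large and all players are tame once $|K|$ is large.

Fix $H$, and take any sequence of equilibria of these large markets with $\rho\to0$ and $|K|\to\infty$. Balls of radius $3H$ have bounded size. So $a_z\to1$, $q\to1$ and $\eta\to0$, uniformly over the players and information sets. We determine the limiting demands from \eqref{eq:br} and \eqref{eq:rec}.

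On an attached path with positive stake, induction from the far end shows that each player offers just enough to reach the last player whenever she can. So in the limit, a player of $K$ with reward $x$ recruits exactly the stakes of her paths of length at most $x$. Together with her own stake, these sum to $g(x)$.

We show by induction on $x$ that $T_{vu}(x)\to p\,\tau(x)$ on all links inside $K$. Assume this for offers below $x$. By \eqref{eq:br} and Lemma~\ref{lem:tau}(a), a player with reward $x$ eventually offers $s_c(x)$ on each onward link inside $K$ whose charge is $c\le x$. She has three such onward links, so \eqref{eq:rec} gives
\[
T_{vu}(x)\to p\Bigl(g(x)+\frac{3p}{\cb}\sum_{c=1}^{\min\{x,\cb\}}\tau(s_c(x))\Bigr)=p\,\tau(x).
\]

A player of $K$ who is a seed, or who claims a player on one of her paths, has four onward links inside $K$. In the limit she accounts for expected stake at most $2\tau(H)$. A seed on a path therefore accounts for at most $3\tau(H)$. There are at most $(1+H^2)|K|$ players, so
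\[
\limsup\frac{\E W}{\rho|K|}\le3(1+H^2)(H+1)^\gamma.
\]
The sequence of equilibria was arbitrary, and the theorem follows. \qed
\end{proof}

These networks do not lack capacity. Under full propagation, as $\rho\to0$, a seed in $K$ informs at least $b^{\lfloor H/\cb\rfloor}$ players of $K$ in expectation. The exponential loss is due to the markups alone.

\section{Conclusion and Future Directions}

In large, locally tree-like lottery markets, robust growth above $\ee$ guarantees exponential propagation in every sequential equilibrium. When minimum charges may differ, no smaller constant does. On sparse random graphs, a prize of logarithmic order suffices although full propagation is not an equilibrium.

Three questions remain. First, for identical charges we only know that the threshold lies in $[2,\ee]$. Second, our sender contacts so many players that no relay noticeably dilutes her own chances. With a few seeds, dilution couples a relay's links and Lemma~\ref{lem:br} no longer applies. Third, short cycles make a link's demand depend on how its owner was reached. It would be interesting to know whether vertex expansion can replace the assumption that neighbourhoods are trees.

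\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:test}}

By scaling we may take $p=1$. Suppose $\lambda(K)<\beta$. Give each non-backtracking walk in $K$ of length $j$ the weight $\beta^{-j}$. Let $\psi_{uv}<\infty$ be the total weight of the walks that start with the link $(u,v)$, and let $\varphi_u=1+\sum_v\psi_{uv}$. Then $\beta\psi_{uv}=\varphi_v-\psi_{vu}$. Combining this with the same equation for $(v,u)$ gives $(\beta^2-1)\psi_{uv}=\beta\varphi_v-\varphi_u$. Summing over the $d_u$ neighbours of $u$ in $K$,
\[
(\beta^2-1+d_u)\varphi_u-\beta\sum_v\varphi_v=\beta^2-1.
\]
Since $2f_uf_v\le f_u^2\varphi_v/\varphi_u+f_v^2\varphi_u/\varphi_v$, we get $Q_K(f)\ge(\beta^2-1)\sum_uf_u^2/\varphi_u\ge0$. This proves the first statement.

For $f\equiv1$ we have $Q_K(f)=|K|(\beta-1)(\beta+1-d)$, so $\lambda(K)\ge p(d-1)$ when $d>2$. Deleting at most $\alpha|K|$ players lowers the average degree by at most $2\alpha\Delta$. \qed

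\subsection{Proof of Corollary~\ref{cor:er}}

We use the following standard facts \cite{vdH}. The graph $G(n,b/n)$ converges locally in probability to the Poisson$(b)$ Galton--Watson tree, and the mean square of its degrees is bounded with high probability. Its giant component $\Gamma_n$ has $(\zeta+o(1))n$ vertices, where $\zeta>0$. With high probability, all other components have size $O(\log n)$ and contain at most one cycle.

We also use the stability theorem \cite[Theorem 3.9]{BJR}: for every $\varepsilon'>0$ there is $\delta'>0$ such that, with high probability, deleting any $\delta'n$ vertices leaves a component with at least $(\zeta-\varepsilon')n$ vertices.

The proof of Theorem~\ref{thm:all} uses one instance each of (W1) and (W2). So it suffices to verify each hypothesis with high probability and with non-random constants.

\paragraph{Largeness and tameness.}
Choose $\kappa$ with $\kappa\ln r\le1/5$ and $3\kappa\ln(1+b)\le1/10$. Then $\rho\ge r^{-H}\ge n^{-1/5}\ge1/\Lambda$, so the market is large for large $n$. A ball of radius $3\kappa\ln n$ has expected size at most $n^{1/10}$. The probability that it has at most $n^{1/5}$ vertices and contains a cycle is $O(n^{-3/5})$. By Markov's inequality, all but $o(n)$ of these balls are trees with at most $n^{1/5}/\bar w$ vertices. Their centres are tame for all permitted stakes and $H$.

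\paragraph{Connectivity.}
Local convergence gives (W2). For (W1), let $Y\subseteq\Gamma_n$ have at least $\varepsilon n$ players, take $\delta'$ for $\varepsilon'=\varepsilon/2$, and put $k=\lceil1/\delta'\rceil$. For some $j\in\{1,\dots,k\}$, at most $\delta'n$ vertices are at distance exactly $j$ from $Y$. Delete them. A component with at least $(\zeta-\varepsilon/2)n$ vertices remains. It lies in $\Gamma_n$ and is too large to avoid $Y$, so it lies within distance $k$ of $Y$.

\paragraph{Growth.}
Choose $\beta\in(\ee,b)$ with $r<r(\beta,\cb)$. Let $f_u=\min\{b^{-j}n_j(u),M\}$, where $n_j(u)$ counts the vertices at distance $j$ from $u$. In the Poisson tree, $b^{-j}n_j$ converges in $L^2$ to a variable $X$ with $\E X=1$ and $\E X^2=\mu=b/(b-1)$. At the two ends of a uniformly random edge, the limits are $X+X'/b$ and $X'+X/b$, where $X'$ is an independent copy of $X$. So $Q_G(f)/n$ converges in probability to a constant which, as $j,M\to\infty$, tends to
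\begin{align*}
&(\beta^2-1)\mu+b\,\E(X+X'/b)^2-b\beta\,\E\bigl[(X+X'/b)(X'+X/b)\bigr]\\
&\qquad=\mu(\beta-b)(\beta-1-b^{-1}+b^{-2})<0.
\end{align*}
Fix $j,M$ and $c>0$ such that $Q_G(f)\le-2cn$ with high probability. The small components have growth rate at most 1, so their contribution is nonnegative by Lemma~\ref{lem:test}. Hence $Q_{\Gamma_n}(f)\le-2cn$.

By Cauchy--Schwarz, any $\alpha n$ vertices meet $O(\sqrt\alpha\,n)$ edges. Deleting them changes $Q$ by $O(M^2\sqrt\alpha\,n)$, which is at most $cn$ for small $\alpha$. By Lemma~\ref{lem:test}, $\Gamma_n$ is $(\beta,\alpha)$-growing. \qed

\subsection{Proof of Lemma~\ref{lem:tau}}

Since $b_0<\ee$, there are integers $\gamma\ge3$ and $\ell\ge1$ with
\[
b_1=\Bigl(1+\frac{\gamma-1}{(\gamma+1)\ell}\Bigr)^{\ell}>b_0.
\]
If $b_0<2$, take $\ell=1$. Put $y_0=\gamma(\ell-1)+1/2$, $\tau(0)=1$ and
\[
\tau(y)=\tau(y-1)\Bigl(1+\frac\gamma{y+y_0}\Bigr).
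\]
Each factor is at most $(1+1/y)^\gamma$, so $\tau(y)\le(y+1)^\gamma$.

The revenue $(x-y)\tau(y)$ increases from $y-1$ to $y$ if $(x-y)\gamma>y+y_0$. Otherwise it strictly decreases, since $y_0$ is not an integer. Let $s(x)$ be the largest $y\ge1$ satisfying this inequality, or 0 if there is none. Then (a) holds with $s_c(x)=\min\{s(x),x-c\}$. Moreover $s_c(x)-s_c(x-1)\in\{0,1\}$ for $x>c$.

Let $d(y)=\nabla\tau(y)$ for $y\ge1$. A direct computation gives
\[
\frac{d(y+1)}{d(y)}=1+\frac{\gamma-1}{y+1+y_0},
\]
so $d$ is increasing. Suppose $s=s(x)\ge1$, and let $t=x-s$. From $t\gamma>s+y_0$ we get $t\ge\ell$ and $x+y_0<(\gamma+1)t$. Therefore
\[
\frac{d(x)}{d(s)}\ge\Bigl(1+\frac{\gamma-1}{(\gamma+1)t}\Bigr)^t\ge b_1.
\]

Now consider how the sum in (b) changes from $x-1$ to $x$. A term with $c<x$ increases by 0 or by $d(s_c(x))\le d(x)/b_1$. If $x\le\cb$, a new term with $c=x$ appears, and it equals 1. Thus
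\[
\nabla g(x)\ge(1-b_0/b_1)\,d(x)-\frac{b_0}{\cb}\,\mathbf 1\{x\le\cb\}.
\]
As $d(x)\ge d(1)>0$, this is nonnegative when $\cb$ is large. If $\ell=1$, then $\cb=1$ already works: the bound is nonnegative for $x\ge2$, and $\nabla g(1)=2\gamma/3-b_0>0$ when $b_0<2$. \qed

\end{document}
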